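# A Short Proof of Oracle Efficiency, under Corrected Rate Conditions, in Additive Sample Selection Models with Endogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ozabaci (n.d.) proposes a three-step estimator for an additive model with sample selection and a continuous endogenous regressor. The main theorem of that paper asserts oracle limit laws for a component and its gradient, and the oracle uniform rate. We show that all three assertions can fail under the printed assumptions, and we give a short, self-contained proof of a corrected theorem. Under the original rate conditions, standard regularity conditions and a moment bound on the errors, we expand the estimator around its oracle counterpart. If the first-step approximation error is $o((nh)^{-1/2})$, where $h$ is the bandwidth, the asserted uniform rate follows. If also $nh^5=O(1)$, both estimates are asymptotically normal at interior points. They then have the oracle variances exactly when an explicit first-step variance vanishes, as it does if the first step uses $o(1/h)$ series terms.

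Keywords: Additive Regression, Sample Selection, Endogeneity, Generated Regressors, Oracle Estimation

JEL Classification Codes: C14, C34, C36

## 1 Introduction

Outcomes in microeconomic data are often recorded only for a self-selected group, and some of their determinants may be endogenous. Both problems can be addressed by adding two estimated controls to the outcome equation: a propensity score and a reduced-form residual. Ozabaci (n.d.), henceforth Oz, estimates an additive model of this kind by series regressions followed by one local linear regression. Theorem 4.2 of Oz states that the estimated component of the included exogenous regressor behaves as if everything else in the model were known.

The argument in Oz rests on six lemmas with 36 separate claims, whose proofs are left to a supplement, and on a seventh lemma that draws on Masry (1996) and Hansen (2008). We replace these with one identity and three short lemmas, all proved here. The only probabilistic results needed for the main proof are the inequalities of Markov and Bernstein and Lyapunov's central limit theorem.

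Two choices shorten the argument. First, we condition on the estimated controls and never expand the terms that contain the outcome error. Second, we linearize the true control functions, whose derivatives are bounded, instead of the basis functions, whose derivatives grow. The longest rate condition in Oz then becomes unnecessary.

The theorem cannot be proved verbatim, because it is false as printed. The first-step error contains a function of the very regressor over which the last step smooths, so it does not average out. Its variance can spoil the limit laws, and its bias can spoil the uniform rate. We therefore prove an expansion that holds for all tuning sequences allowed in Oz, and deduce the original conclusions when these two effects are negligible. We also supply a moment bound and, for the limit laws, an upper bound on the bandwidth. Oz omits both, although the oracle itself needs conditions of this kind.

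Section 2 reviews earlier work and gives the model. Section 3 defines the estimator, Section 4 states the theorems, and Section 5 gives the counterexamples. Section 6 concludes. Assumptions and proofs are in the Appendix.

## 2 Methodology

The model descends from Newey et al. (1999) and Das et al. (2003). The closest earlier work is Ozabaci et al. (2014), which treats the model without selection and supplies the lemmas that Oz adapts.

Several ideas below are borrowed. That a kernel average in one regressor damps the series error in the others is the mechanism of Horowitz and Mammen (2004) and Wang and Yang (2007). Our Gram matrix bounds and first-step linearization follow Newey (1997) and Belloni et al. (2015). Mammen et al. (2012) showed by empirical process methods that generated regressors affect a local linear estimator through a kernel average of the first-step error. Our correction term is of that type. Wu et al. (2026) study how to remove such terms.

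### 2.1 Sample Selection Model with Endogenous Regressors

We observe $(Y,D,X,Z)$. The vector $Z$ consists of a scalar included regressor $Z_1$ and one or more excluded instruments, and $D\in\{0,1\}$ indicates selection. The model is

$$
\begin{aligned}
&Y=D\{\mu+g_1(X)+g_2(Z_1)+\varepsilon\},\\
&X=\pi(Z)+U,\qquad E(U\mid Z)=0,\qquad P=E(D\mid Z)=m(Z),\\
&E(\varepsilon\mid Z,U,D=1)=\lambda_1(P)+\lambda_2(U),
\end{aligned}
$$

where $\pi$ and $m$ are additive. Put $e=D\{\varepsilon-\lambda_1(P)-\lambda_2(U)\}$, so that $E(e\mid X,Z,D)=0$. The targets are $g_2$ and its derivative $\dot g_2$ on the support $\mathcal Z_1$ of $Z_1$.

## 3 Estimation

Write $\mathbb E_n$ for the sample mean and $\rho^k$ for a vector of $k$ basis functions, which may differ across variables. Let $L$ stack a constant and $\rho^{\kappa_1}$ at each coordinate of $Z$. Define

$$
\Phi=D\,[1,\rho^\kappa(Z_1)',\rho^\kappa(X)',\rho^\kappa(P)',\rho^\kappa(U)']',
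$$

and let $\Psi$ be $\Phi$ with its $Z_1$ block set to zero.

1. Regress $D$ and $X$ on $L$. Call the fitted value of the first regression $\tilde P$ and the residual of the second $\tilde U$. Substituting them for $P,U$ gives $\tilde\Phi$ and $\tilde\Psi$.
2. Compute $\tilde\theta=\tilde Q^{-1}\mathbb E_n\tilde\Phi Y$, where $\tilde Q=\mathbb E_n\tilde\Phi\tilde\Phi'$.
3. Smooth the partial residual $\tilde Y=Y-\tilde\Psi'\tilde\theta$ by local linear regression on $Z_1$. With $u=(Z_1-z)/h$, $w_z=Dh^{-1}K(u)(1,u)'$ and $S_n(z)=\mathbb E_n[w_z\,(1,u)]$, this gives

$$
\hat{\mathbf g}(z)=\big(\hat g_2(z),\,h\hat{\dot g}_2(z)\big)'=S_n(z)^{-1}\mathbb E_nw_z\tilde Y .
$$

The factor $D$ restricts the last two steps to the selected sample. The oracle estimator $\hat{\mathbf g}^o$ uses $Y^o=Dg_2(Z_1)+e$ in place of $\tilde Y$.

## 4 Asymptotic Properties

Let $\Pi$ be the population least squares projection onto the span of $L$, and set

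$$
a_n=(nh)^{-1/2},\qquad \beta_n=\|m-\Pi m\|_\infty+\|\pi-\Pi\pi\|_\infty .
$$

Let $f$ be $\Pr(D=1)$ times the density of $Z_1$ given $D=1$. Put $\sigma^2(z)=E(e^2\mid Z_1=z,D=1)$ and $\upsilon_{sj}=\int v^sK(v)^j\,dv$. The oracle's limiting design matrix and variance are

$$
S=f(z)\,\mathrm{diag}(1,\upsilon_{21}),\qquad
\Omega=\frac{\sigma^2(z)}{f(z)}\,\mathrm{diag}\big(\upsilon_{02},\,\upsilon_{22}/\upsilon_{21}^2\big).
$$

With $Q_L=ELL'$, the first step enters through

$$
\psi=\begin{pmatrix}(D-P)\,Q_L^{-1}L\\-U\,Q_L^{-1}L\end{pmatrix},\qquad
G=D\begin{pmatrix}\dot\lambda_1(P)L\\ \dot\lambda_2(U)L\end{pmatrix},\qquad
F_z=Ew_zG',\qquad
\Gamma_n=h\,\mathrm{Var}(S^{-1}F_z\psi).
$$

**Theorem 4.1** *Under Assumptions A1–A6:*

*(i) At each interior point $z$ of $\mathcal Z_1$, we have $\|\Gamma_n\|=O(\min\{1,\kappa_1h\})$ and*
$$
\hat{\mathbf g}(z)-\hat{\mathbf g}^o(z)=-S^{-1}F_z\,\mathbb E_n\psi+O_P(\beta_n)+o_P(a_n).
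$$

*(ii)* $\sup_{z\in\mathcal Z_1}|\hat g_2(z)-g_2(z)|=O_P\big((a_n+\beta_n)\sqrt{\log n}+h^2\big)$.

This theorem adds no rate condition to those of Oz. It yields the corrected form of the main theorem.

**Theorem 4.2** *Let Assumptions A1–A6 hold and let $\beta_n=o(a_n)$. In (i) and (ii), let $z$ be an interior point and let $nh^5=O(1)$. Then:*

*(i)* $\sqrt{nh}\,\big[\hat g_2(z)-g_2(z)-\tfrac12\upsilon_{21}h^2\ddot g_2(z)\big]\big/\sqrt{\Omega_{11}+\Gamma_{n,11}}\xrightarrow{D}N(0,1)$.

*(ii)* $\sqrt{nh^3}\,\big[\hat{\dot g}_2(z)-\dot g_2(z)\big]\big/\sqrt{\Omega_{22}+\Gamma_{n,22}}\xrightarrow{D}N(0,1)$.

*(iii)* $\sup_{z\in\mathcal Z_1}|\hat g_2(z)-g_2(z)|=O_P\big((nh/\log n)^{-1/2}+h^2\big)$.

*In particular, the numerator in (i) or (ii) has its oracle limit $N(0,\Omega_{jj})$ if and only if $\Gamma_{n,jj}\to0$. Both do if $\kappa_1h\to0$.*

The two oracle limits and part (iii) are the three conclusions in Oz, with a missing factor $\upsilon_{02}$ restored in $\Omega_{11}$. The condition $nh^5=O(1)$ serves only to replace the oracle's own bias by its leading term.

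**Remark.** With $\gamma$ the smoothness index in A2, we always have $\beta_n=O(\kappa_1^{1/2-\gamma})$. For splines with equally spaced knots, $\beta_n=O(\kappa_1^{-\gamma})$, provided the coordinates of $Z$ have bounded pairwise densities and marginal densities bounded away from zero on intervals (Section 7.4). In that case A5 already gives $\beta_n=o(a_n)$ when $\kappa_1\asymp\kappa$. All three oracle conclusions then hold, for example, if $h\asymp n^{-1/5}$ and $\kappa_1=\kappa\asymp n^c$ with $2/(5\gamma)<c<1/5$.

## 5 Counterexamples

Neither first-step effect can be ignored.

**Proposition 5.1** *There are models with two excluded instruments, cubic spline bases and $h=n^{-1/5}$ that satisfy A1–A6 and Assumptions A1–A5 of Oz, and have the following properties.*

*(i) In the first, $\lambda_2(u)=\alpha u$, $\beta_n=0$ and $\Gamma_n\to\frac12\alpha^2E(U^2)\,\Omega$. Here $\alpha$ is arbitrary, and neither $\Omega$ nor $E(U^2)>0$ depends on it.*

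*(ii) In the second, $\sup_z|\hat g_2(z)-g_2(z)|\ge cn^{-7/20}$ with probability tending to one, for some $c>0$.*

The first model contradicts both limit laws in Oz. The second contradicts the uniform rate, which would be $n^{-2/5}\sqrt{\log n}$.

## 6 Conclusion

Conditioning on the estimated controls reduces the analysis of the three-step estimator to a few least squares bounds. Under the conditions of Theorem 4.2, the estimator is oracle efficient precisely when $\Gamma_n\to0$. Otherwise its standard errors must include $\Gamma_n$. We have not treated the second model in Oz, where the endogenous regressor is discrete.

## References

Belloni, A., Chernozhukov, V., Chetverikov, D., and Kato, K. (2015), "Some New Asymptotic Theory for Least Squares Series: Pointwise and Uniform Results," *Journal of Econometrics*, 186, 345–366.

Breiman, L., and Friedman, J. H. (1985), "Estimating Optimal Transformations for Multiple Regression and Correlation," *Journal of the American Statistical Association*, 80, 580–598.

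Das, M., Newey, W. K., and Vella, F. (2003), "Nonparametric Estimation of Sample Selection Models," *Review of Economic Studies*, 70, 33–58.

Hansen, B. E. (2008), "Uniform Convergence Rates for Kernel Estimation with Dependent Data," *Econometric Theory*, 24, 726–748.

Horowitz, J. L., and Mammen, E. (2004), "Nonparametric Estimation of an Additive Model with a Link Function," *Annals of Statistics*, 32, 2412–2443.

Huang, J. Z. (2003), "Local Asymptotics for Polynomial Spline Regression," *Annals of Statistics*, 31, 1600–1635.

Mammen, E., Rothe, C., and Schienle, M. (2012), "Nonparametric Regression with Nonparametrically Generated Covariates," *Annals of Statistics*, 40, 1132–1170.

Masry, E. (1996), "Multivariate Local Polynomial Regression for Time Series: Uniform Strong Consistency and Rates," *Journal of Time Series Analysis*, 17, 571–599.

Newey, W. K. (1997), "Convergence Rates and Asymptotic Normality for Series Estimators," *Journal of Econometrics*, 79, 147–168.

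Newey, W. K., Powell, J. L., and Vella, F. (1999), "Nonparametric Estimation of Triangular Simultaneous Equations Models," *Econometrica*, 67, 565–603.

Ozabaci, D. (n.d.), "Additive Nonparametric Sample Selection Models with Endogeneity," preliminary working paper, University of Connecticut.

Ozabaci, D., Henderson, D. J., and Su, L. (2014), "Additive Nonparametric Regression in the Presence of Endogenous Regressors," *Journal of Business & Economic Statistics*, 32, 555–575.

Pinelis, I. (1994), "Optimum Bounds for the Distributions of Martingales in Banach Spaces," *Annals of Probability*, 22, 1679–1706.

Schumaker, L. L. (2007), *Spline Functions: Basic Theory*, 3rd ed., Cambridge University Press.

Wang, L., and Yang, L. (2007), "Spline-Backfitted Kernel Smoothing of Nonlinear Additive Autoregression Model," *Annals of Statistics*, 35, 2474–2503.

Wu, J., Bonvini, M., Kennedy, E. H., Brand, J. E., and Xie, Y. (2026), "On Regression with Estimated Covariates and Conditional Effects Given the Propensity Score," arXiv:2607.27685.

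## 7 Appendix

### 7.1 List of Terms

- $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the spectral norm, and $\|y\|_n^2=\mathbb E_n|y|^2$.
- $C$ is a generic constant, and $\nu=\sqrt{\kappa_1/n}+\kappa_1^{-\gamma}$.
- $Q=E\Phi\Phi'$ and $\hat Q_L=\mathbb E_nLL'$.
- $V=(V_1,V_2)=(P,U)$, $\tilde V=(\tilde P,\tilde U)$ and $\Delta=\tilde V-V$.
- $\xi=(D-P,-U)$, and $\chi=\mathbb E_n\psi$ has blocks $\chi_k=Q_L^{-1}\mathbb E_nL\xi_k$.
- $\mathcal F$ is the $\sigma$-field generated by all $(X_i,Z_i,D_i)$.

### 7.2 Assumptions A

**A1.** The observations are IID, and $X,Z,U$ are bounded.

**A2.** (i) The eigenvalues of $Q_L$ and $Q$ lie in $[1/C,C]$.

(ii) The functions $g_2,\lambda_1,\lambda_2$ are twice continuously differentiable. For some $\gamma\ge2$, $m$ and $\pi$ are uniformly within $C\kappa_1^{-\gamma}$ of the span of $L$. Each of $g_1,g_2,\lambda_1,\lambda_2$ is uniformly within $C\kappa^{-\gamma}$ of the span of its block $\rho^\kappa$.

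(iii) $|\partial^j\rho^k|\le Ck^{j+1/2}$, with $j=0$ for every block and $j=1,2$ for the blocks of $P$ and $U$.

For $P$ and $U$, (ii) and (iii) hold up to distance $1/\kappa$ from the support.

**A3.** $Z_1$ has a bounded density. Given $D=1$, each of $X,Z_1,P,U$ is supported on a compact interval, on which its density is bounded and bounded away from zero. Each pair has a bounded density, and $f$ is continuous.

**A4.** $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$.

**A5.** $\kappa_1\le\kappa$, $\ \kappa^3/n\to0$, $\ h\to0$, $\ nh^3\log n\to\infty$, and
$$
\kappa^{3/2}\nu=O(1),\qquad \kappa^{-\gamma}+\kappa^{3/2}\nu^2=o(a_n).
$$

**A6.** $E(|e|^q\mid X,Z,D)\le C$ for some $q>3$, and $\sigma^2$ is continuous and positive.

Assumptions A1–A5 are the parts of Oz's assumptions that we use, with the derivative bounds $\varsigma_{j\kappa}$ of that paper taken at their stated order $\kappa^{j+1/2}$. We have made four conventions explicit. Second-step conditions refer to the selected population, with interval supports. The bound on $|\rho^k|$ covers every block. The bounds for $P$ and $U$ extend slightly beyond the support, where estimated values may fall. Finally, $K\ge0$.

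Assumption A6 is added. The pointwise results need only $q>2$. The last condition of Oz's A5, which we do not need, amounts to
$$
\varrho_n:=\big[h^{1/2}\kappa^{3/2}(1+n^{1/2}\kappa_1^{-\gamma})+\kappa^{5/2}\nu^2/a_n\big]\big(\nu+\sqrt{\kappa/n}\big)\to0 .
$$

### 7.3 Proofs of Theorems 4.1 and 4.2

**Preliminaries.** By A5, $\kappa$ grows at least like a power of $n$, and

$$
h^{-1/2}+\sqrt\kappa=O\big((n\log n)^{1/6}\big),\qquad (a_n+\nu)\sqrt{\kappa\log n}\to0. \tag{7.1}
$$

By A2, $\|\Pi y\|_\infty\le C\sqrt{\kappa_1}\|y\|_\infty$ for any bounded $y$. Since $\gamma\ge2$, it follows that $\beta_n\le C\kappa_1^{1/2-\gamma}\le C\nu^{3/4}=O(\kappa^{-9/8})$. Also $|G|+|\psi|\le C\sqrt{\kappa_1}$, $E\psi=0$, and $\|EGG'\|+\|E\psi\psi'\|\le C$. Hence $\|E\chi\chi'\|\le C/n$ and $|\chi|=O_P(\nu)$.

We use two standard bounds.

**(T1)** For IID $N_i$, $|\mathbb E_nN-EN|=O_P(\sqrt{E|N|^2/n})$. Thus sample second moment matrices of vectors bounded by $C\sqrt\kappa$ are within $O_P(\kappa/\sqrt n)$ of their means.

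**(T2)** Let $N_i$ be independent centered elements of a Euclidean space, with $|N_i|\le b$ and $n^{-1}\sum_iE|N_i|^2\le s^2$. Bernstein's inequality (Pinelis, 1994) states that
$$
\Pr(|\mathbb E_nN|\ge t)\le2\exp\{-nt^2/(2s^2+2bt/3)\}.
$$
If $s\ge1$ and $b=O(s\sqrt{n/\log n})$, the maximum of polynomially many such averages is therefore $O_P(s\sqrt{\log n/n})$. By passing to a grid, the same holds for a supremum over $z$ when the summands have polynomially bounded Lipschitz constants in $z$. This is so in every use below.

Since $|w_z|\le C/h$ and $E|w_z|\le C$, (T2) and (7.1) give, uniformly in $z$ and for $J\in\{\Psi,G\}$,

$$
\mathbb E_n|w_z|=O_P(1),\qquad |S_n-ES_n|=o_P(1),\qquad |\mathbb E_nw_zJ'-Ew_zJ'|=O_P(a_n\sqrt{\kappa\log n}). \tag{7.2}
$$

For small $h$, at least half of each kernel window lies in $\mathcal Z_1$. So $ES_n(z)$ is uniformly positive definite and $\sup_z\|S_n(z)^{-1}\|=O_P(1)$. At interior points, $S_n(z)\xrightarrow{P}S$.

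**Lemma 7.1 (first step)**

*(i) $\max_{i,k}|\Delta_{ki}-L_i'\chi_k|=O_P(\beta_n+\kappa_1^2/n)$ and $\|\Delta\|_n=O_P(\nu)$.*

*(ii) $\max_i|\Delta_i|=O_P(\beta_n+\nu\sqrt{\log n})=O_P(\kappa^{-9/8})$. For fixed $z$, $\mathbb E_n|w_z||\Delta|=O_P(\beta_n+\nu)$.*

*Proof.* Put $B_1=\Pi m-m$ and $B_2=\pi-\Pi\pi$. The least squares formula gives
$$
\Delta_k=B_k+L'\hat Q_L^{-1}\mathbb E_nL(\xi_k-B_k).
$$
Both $L\xi_k$ and $LB_k$ have mean zero. By (T1), their sample means are $O_P(\sqrt{\kappa_1/n})$ and $O_P(\beta_n\sqrt{\kappa_1/n})$, and $\|\hat Q_L^{-1}-Q_L^{-1}\|=O_P(\kappa_1/\sqrt n)$. Part (i) follows from $|L|\le C\sqrt{\kappa_1}$ and $EB_k^2\le C\kappa_1^{-2\gamma}$.

Now condition on all sample values of $Z$, on the event $\|\hat Q_L\|\le C$. Then $L_i'\chi_k$ is the average over $j$ of the independent centered terms $L_i'Q_L^{-1}L_j\xi_{kj}$. These are bounded by $C\kappa_1$ and have average variance at most $C\kappa_1$. So $|L_i'\chi_k|$ has conditional mean at most $C\nu$, and by (T2) its maximum over $i$ is $O_P(\nu\sqrt{\log n})$. Part (ii) follows from (i), because $\kappa_1^2/n=o(\nu)$ and $|w_z|\le Ch^{-1}1\{|Z_1-z|\le h\}$. ■

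In particular, with probability tending to one, the bounds in A2 apply at every selected $\tilde V_i$.

**Lemma 7.2 (second step)** *The matrix $M=Q^{-1}E\Phi G'$ has bounded spectral norm. Moreover, $\|\tilde Q^{-1}\|=O_P(1)$ and $\|\tilde Q^{-1}\mathbb E_n\tilde\Phi G'-M\|=O_P(\kappa^{3/2}\nu)$.*

*Proof.* Cauchy–Schwarz gives $\|M\|\le C$. Let $d_n=\sup_{|c|=1}\|c'(\tilde\Phi-\Phi)\|_n$. By A2(iii), $d_n\le C\kappa^{3/2}\|\Delta\|_n=O_P(\kappa^{3/2}\nu)$. By (T1) and Cauchy–Schwarz,
$$
\|\tilde Q-Q\|+\|\mathbb E_n\tilde\Phi G'-E\Phi G'\|=O_P(\kappa/\sqrt n+d_n).
$$
Since $\kappa/\sqrt n$ tends to zero and is at most $\kappa^{3/2}\nu$, it remains to show that $d_n=o_P(1)$.

This is immediate if $\kappa^{3/2}\nu\to0$. A Landau-type interpolation also covers the borderline case allowed by A5. Let $V_k^*$ be $V_k$ moved by $\ell=\kappa^{-17/16}$ toward the midpoint of its support. For $\phi=c'\rho^\kappa$ with $|c|\le1$, and $|\Delta_k|\le\ell$, the mean value theorem gives
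$$
|\phi(\tilde V_k)-\phi(V_k)|\le|\Delta_k|\big\{|\phi(V_k^*)-\phi(V_k)|/\ell+C\ell\kappa^{5/2}\big\}.
$$
Given $D=1$, the density of $V_k^*$ is at most $C$ times that of $V_k$. By (T1), $\|D\phi(V_k^*)\|_n$ and $\|D\phi(V_k)\|_n$ are thus $O_P(1)$ uniformly in $c$. Lemma 7.1 now gives $d_n=O_P(\kappa^{-9/8}/\ell+\ell\kappa^{5/2}\nu)=O_P(\kappa^{-1/16})$. ■

**Lemma 7.3 (third step)** *Let $A_z=Ew_z\Psi'$ and $\tilde A_z=\mathbb E_nw_z\tilde\Psi'$. Uniformly in $z$,*
$$
\|A_z\|\le C,\qquad \|\tilde A_z-A_z\|\le C\kappa^{3/2}\,\mathbb E_n|w_z||\Delta|+O_P(a_n\sqrt{\kappa\log n}).
$$

*Proof.* For $|c|=1$, $\Psi'c$ is a bounded multiple of $D$ plus three terms $D\phi(W)$, with $W\in\{X,P,U\}$. By A2(i) and A3, $\int\phi^2\le C$ over the support of $W$. Since $(Z_1,W)$ has a bounded density, $|Ew_z\phi(W)|\le C\int|\phi|\le C$. The second bound follows from $|\tilde\Psi-\Psi|\le C\kappa^{3/2}|\Delta|$ and (7.2). ■

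**Proof of Theorem 4.1.** Call a quantity *small* if it is $O_P(\beta_n)+o_P(a_n)$. Let $\theta$ consist of $\mu$ and the approximating coefficients in A2(ii). Put
$$
r=Y-e-\tilde\Phi'\theta,\qquad r^-=Y-Y^o-\tilde\Psi'\theta .
$$
Use the approximation of $\lambda_k$ at $\tilde V_k$, and then Taylor's formula for $\lambda_k$ itself. This shows that both $r$ and $r^-$ equal
$$
-D\sum_{k=1}^2\dot\lambda_k(V_k)\Delta_k+O(|\Delta|^2+\kappa^{-\gamma}).
$$
By Lemma 7.1, $\|r\|_n=O_P(\nu)$. By the same lemma, $r_i+G_i'\chi$ and $r_i^-+G_i'\chi$ are small uniformly in $i$, because $\kappa_1^2/n+\nu^2\log n=O(\kappa^{3/2}\nu^2)=o(a_n)$.

Write $\tilde\theta-\theta=\zeta+\eta$, where $\zeta=\tilde Q^{-1}\mathbb E_n\tilde\Phi e$ and $\eta=\tilde Q^{-1}\mathbb E_n\tilde\Phi r$. The definition of $\tilde Y$ gives the identity

$$
\mathbb E_nw_z(\tilde Y-Y^o)=\mathbb E_nw_zr^--\tilde A_z\zeta-\tilde A_z\eta. \tag{7.3}
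$$

Least squares fitting is a projection, so $|\tilde Q^{-1}\mathbb E_n\tilde\Phi y|\le\|\tilde Q^{-1}\|^{1/2}\|y\|_n$ for every $y$. Taking $y=r$ gives $|\eta|=O_P(\nu)$. Taking $y=r+G'\chi$ and using Lemma 7.2 shows that $\eta+M\chi$ is small. By (7.1) and (7.2), $\mathbb E_nw_zr^-+F_z\chi$ is small uniformly in $z$. So, up to a uniformly small remainder, (7.3) equals

$$
-F_z\chi+A_zM\chi-\tilde A_z\zeta-(\tilde A_z-A_z)\eta. \tag{7.4}
$$

Cauchy–Schwarz gives $\|F_z\|\le Ch^{-1/2}$, and also $\|F_z\|\le E|w_z||G|\le C\sqrt{\kappa_1}$. This proves the bound on $\Gamma_n$.

*Part (i).* Fix $z$. Lemmas 7.1 and 7.3 give
$$
\|\tilde A_z-A_z\|=O_P\big(\kappa^{3/2}(\beta_n+\nu)+a_n\sqrt{\kappa\log n}\big).
$$
Multiplied by $|\eta|=O_P(\nu)$, this is small by A5 and (7.1). Next, $A_zM\chi=O_P(n^{-1/2})$, since $A_zM$ is nonrandom, has two rows and has bounded norm.

Given $\mathcal F$, the matrix $\tilde A_z$ is fixed, and $\zeta$ is centered with covariance at most $C\tilde Q^{-1}/n$. Hence $\tilde A_z\zeta=O_P(n^{-1/2}(1+\kappa^{3/2}\beta_n))$, which is small. Only $-F_z\chi=O_P(a_n)$ remains in (7.4). Multiplying by $S_n^{-1}=S^{-1}+o_P(1)$ proves (i).

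*Part (ii).* The uniform bound in Lemma 7.1(ii) shows in the same way that $(\tilde A_z-A_z)\eta=O_P(\beta_n+a_n\sqrt{\log n})$ uniformly. It also gives $\sup_z\|\tilde A_z\|=O_P(s_n)$, where
$$
s_n=h^{-1/2}+\sqrt{\log n}+\kappa^{3/2}\beta_n .
$$
Applying (T2) with $s=Ch^{-1/2}$ and $b=Cs\sqrt{\kappa_1}$ gives $\sup_z|(F_z-A_zM)\chi|=O_P(a_n\sqrt{\log n})$.

The oracle's noise and the remaining term of (7.4) form a single sum:
$$
\mathbb E_nw_ze-\tilde A_z\zeta=\mathbb E_nv_ze,\qquad v_z=w_z-\tilde A_z\tilde Q^{-1}\tilde\Phi .
$$
The weights are $\mathcal F$-measurable. They satisfy $\sup_z\|v_z\|_n=O_P(s_n)$ and, by (7.1), $\sup_{z,i}|v_{zi}|=O_P(s_n(n\log n)^{1/6})$. Truncate $e_i$ at $n^{1/q'}$, where $3<q'<q$. By A6, no observation is affected with probability tending to one, and the conditional means move by $O(n^{-2/3})$. Applying (T2) given $\mathcal F$ to the recentered terms yields
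$$
\sup_z|\mathbb E_nv_ze|=O_P\big(s_n\sqrt{\log n/n}\big)=O_P\big((a_n+\beta_n)\sqrt{\log n}+n^{-1/2}\log n\big).
$$
The last term is at most $a_n\sqrt{\log n}$ if $h\log n\le1$, and is $O(h^2)$ otherwise. Finally, local linear smoothing reproduces linear functions. So $S_n^{-1}\mathbb E_nw_zg_2(Z_1)=(g_2(z),h\dot g_2(z))'+O_P(h^2)$ uniformly, which completes the proof. ■

**Proof of Theorem 4.2.** Part (iii) follows from Theorem 4.1(ii). At an interior point, Taylor's formula and the symmetry of $K$ show that the oracle's bias is $(\frac12\upsilon_{21}h^2\ddot g_2(z),0)'+o_P(h^2)$, and $h^2=O(a_n)$. By Theorem 4.1(i), the vector of the two numerators is therefore
$$
\sqrt{h/n}\,\sum_{i=1}^nS^{-1}(w_{zi}e_i-F_z\psi_i)+o_P(1).
$$
The summands are IID and centered. Their two parts are uncorrelated because $E(e\mid X,Z,D)=0$. The scaled sum thus has variance $\Omega+\Gamma_n+o(1)$, which is bounded and uniformly positive definite. The $q$th absolute moments of its terms add up to $O((nh)^{1-q/2}+(\kappa_1/n)^{q/2-1})=o(1)$. Lyapunov's theorem gives (i) and (ii). The final assertions follow from these and the bound on $\Gamma_n$. ■

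### 7.4 Proofs of the Remark and Proposition 5.1

Nothing in this section is used in the proofs above.

**Proof of the Remark.** Consider univariate splines of fixed degree with equally spaced knots, under a density bounded above and away from zero. The $L^2$ projection onto them is bounded in supremum norm, uniformly in the number of knots (Huang, 2003).

For $|y|\le1$, write $\Pi y=\sum_jp_j(Z_j)$. By A2(i), $Ep_j^2\le C$. Each $p_j$ is the univariate projection of $E(y-\sum_{k\ne j}p_k\mid Z_j)$, which is bounded under the density conditions. So $\Pi$ is bounded in supremum norm, and $\beta_n=O(\kappa_1^{-\gamma})$. ■

**Proof of Proposition 5.1.** Round the corners of the octagon $\{|t|\le2,\ |u|\le2,\ |t|+|u|\le3\}$ smoothly. Keep it convex and symmetric in $u$, and keep part of each side. Let $(T,U)$ be uniform on this set. Then $E(U\mid T)=0$. The densities of $T$, $U$ and $T+U$ are proportional to chord lengths. They are smooth inside their supports and, because of the flat sides, bounded away from zero.

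Independently, draw $Z_1$ and $H$ uniform on $[0,1]$, $Z_3$ uniform on $[\frac14,\frac34]$, and a random sign $e_0$. For a function $\pi_1$ chosen below, set
$$
Z_2=T-\pi_1(Z_1),\quad X=\pi_1(Z_1)+Z_2+U,\quad D=1\{Z_3>H\},\quad Y=D(\alpha U+e_0).
$$
Then $P=Z_3$, $g_1=g_2=\lambda_1=0$, $f=\frac12$ and $\sigma^2=1$. Both choices of $\pi_1$ take values in $[0,1]$ and attain their extremes on intervals. The density of $Z_2$ is therefore also bounded away from zero on its support.

For each variable, use an orthonormal basis of the centered cubic splines with equally spaced knots, prolonging the end pieces. These satisfy A2(iii). We use the standard local approximation property (Schumaker, 2007, Chapter 6). For a function that is locally Hölder of order $s\le4$, the spline quasi-interpolant approximates derivatives of order $j<s$ within $C\kappa_1^{j-s}$ times the local Hölder constant.

For A2(i), it suffices that the dependent pairs $(X,U)$ and $(Z_1,Z_2)$ have maximal correlation below one. We argue as in Breiman and Friedman (1985). Their conditional expectation operators are Hilbert–Schmidt, so the maximal correlation is attained. The value one would make a nonconstant function of one coordinate equal to a function of the other. This is impossible, since each pair has a positive density on a connected open set of full probability.

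The following choices satisfy all rate conditions, including those of Oz. Entries other than $\gamma$ are orders of magnitude.

| Case | $\gamma$ | $\kappa_1$ | $\kappa$ | $\nu$ | $\kappa^{3/2}\nu$ | $nh\kappa^{-2\gamma}$ | $\kappa^{3/2}\nu^2/a_n$ | $\varrho_n$ |
|---|---|---|---|---|---|---|---|---|
| (i) | $2$ | $n^{2/9}$ | $n^{2/9}$ | $n^{-7/18}$ | $n^{-1/18}$ | $n^{-4/45}$ | $n^{-2/45}$ | $n^{-1/10}$ |
| (ii) | $7/2$ | $n^{1/10}$ | $n^{1/8}$ | $n^{-7/20}$ | $n^{-13/80}$ | $n^{-3/40}$ | $n^{-9/80}$ | $n^{-9/80}$ |

*Part (i).* Take $\pi_1=0$, so that $\beta_n=0$. Write $w_z=Dk(Z_1)$. By independence,
$$
F_z\psi=-\alpha U\,\Pi(Z_3k)=-\alpha U\big\{\tfrac12\Pi k+(Z_3-\tfrac12)Ek\big\}.
$$
The function $k$ has Lipschitz constant $O(h^{-2})$ and support of length $2h$. Since $\kappa_1h\to\infty$, local approximation gives $hE|k-\Pi k|^2=O((\kappa_1h)^{-2})\to0$. Hence $h\,\mathrm{Var}(F_z\psi)\to\frac14\alpha^2E(U^2)\,\mathrm{diag}(\upsilon_{02},\upsilon_{22})$, which gives the stated limit.

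*Part (ii).* Take $\alpha=1$. Let $\pi_1(t)=(t-\frac12)_+^{7/2}$ on $[0,\frac23]$, continued smoothly so that it equals one near $t=1$. Its quasi-interpolant $p$ has a bounded second derivative. The error $\pi_1-p$ is $O(\nu)$ everywhere and $O(\kappa_1^{-4})$ outside any fixed neighborhood of $\frac12$. Its $L^2$ norm is therefore $o(\nu)$.

Choose $\theta$ to represent $\lambda_2(u)=u$ exactly. Then
$$
r=r^-=D(p-\pi_1+L'\delta),\qquad \delta=\hat Q_L^{-1}\mathbb E_nL(\pi_1-p+U)=o_P(\nu).
$$
It follows that $|\eta|=o_P(\nu)$. Also $|\zeta|=O_P(\sqrt{\kappa/n})=o_P(\nu)$. Since $\beta_n=O(\kappa_1^{-3})$, Lemmas 7.1 and 7.3 give $\sup_z\|\tilde A_z\|=O_P(1)$. By (T2), $\sup_z|\mathbb E_nw_ze|=o_P(\nu)$. By the argument for Lemma 7.3, the $Z_2$ and $Z_3$ blocks of $L'\delta$ have kernel averages that are uniformly $O_P(|\delta|)$.

Absorb the other blocks of $L'\delta$ into $p$. This gives a cubic spline $\hat p$ whose second derivative is $O_P(1+\kappa_1^{5/2}\nu)=O_P(1)$. Since $h^2=o(\nu)$, identity (7.3) yields
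$$
\sup_z|\hat g_2(z)-\{\hat p(z)-\pi_1(z)\}|=o_P(\nu).
$$
On the first full knot interval to the right of $\frac12$, $\hat p$ is a cubic polynomial while $\pi_1^{(4)}\ge c\kappa_1^{1/2}$. A fourth difference across this interval gives $\|\hat p-\pi_1\|_\infty\ge c'\kappa_1^{-7/2}\asymp n^{-7/20}$. As $g_2=0$, this proves (ii). ■
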